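\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,mathtools,hyperref}
\allowdisplaybreaks

\newcommand{\lm}{\mathbf{lm}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Distributed Conditional Gradient Method with\\
Optimal Network-Independent Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study convex optimization on a graph whose nodes hold private objectives and private constraint sets. We design a conditional gradient method with one linear minimization and one exchange between neighbors per iteration. After \(k\) iterations, the disagreement on \emph{every} edge is \(O(\sqrt{(\log\Delta)/k})\), where \(\Delta\) is the maximum degree, and the average objective exceeds the optimum by \(O(1/\sqrt{k})\). Neither bound depends on the number of nodes, the graph diameter, the spectral gap, the dimension or a Lagrange multiplier. On graphs of bounded degree this rate is optimal among all distributed algorithms, even those with unlimited computation and message size. The dependence on \(\Delta\) is optimal up to a factor \(O(\sqrt{\log k})\).
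\end{abstract}

\section{Introduction}
In distributed optimization, the \(N\) nodes of a connected graph \(\mathcal{G}=(\mathcal{V},\mathcal{E})\) exchange messages with their neighbors in order to solve
\begin{equation}
\begin{array}{ll}
\underset{x_1,\ldots,x_N}{\mbox{minimize}} & \frac1N\sum_{i\in\mathcal{V}} f_i(x_i)\\
\mbox{subject to} & x_i=x_j,\enskip \forall\{ij\}\in\mathcal{E},\\
& x_i\in X_i,\enskip\forall i\in\mathcal{V}.
\end{array}\label{opt: main}
\end{equation}
Only node \(i\) knows the convex function \(f_i\) and the convex set \(X_i\subset\R^n\). Classical methods access \(X_i\) by projection \cite{nedic}. Conditional gradient methods \cite{frank,jaggi} use the \emph{linear minimization oracle}
\begin{equation}
\lm_i(s)\in\argmin_{y\in X_i}\,\langle s,y\rangle,
\end{equation}
which is much cheaper on sets such as the nuclear norm ball.

When all sets \(X_i\) coincide, the method of Wai et al.\ \cite{wai} converges at rate \(O(1/k)\). The method in \cite{li} saves communication by making many oracle calls per iteration, and those in \cite{woodstock,dadras} handle distinct sets through a central average. Yu and A\c{c}\i kme\c{s}e \cite{yuRC} used RC circuits to solve \eqref{opt: main} with one oracle call and one exchange per iteration, at rate \(O(1/\sqrt{k})\). They left open whether the gap between \(1/\sqrt{k}\) and \(1/k\) can be closed, and whether RLC circuits give a better method.

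However, these rates hide the network in their constants. The bound in \cite{yuRC} controls the Euclidean norm of all edge disagreements together. It grows with \(\sqrt{N}\) and with the norm of an optimal multiplier, so for fixed parameters it says nothing about the worst edge until \(k\) is of order \(N\). Other works remove the network from the number of gradient evaluations or from the leading term of the error \cite{scaman,lan,pu}, but their number of rounds still depends on its spectrum or diameter. With unlimited messages, one can average local solutions over random low-diameter partitions \cite{miller} and obtain disagreement \(O((\log N)/k)\), which also degrades with \(N\). Guarantees that depend only on the degree are known for packing and covering linear programs \cite{kuhn}. We know of none for \eqref{opt: main} that covers every edge. This leads to the following question:

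\emph{Can all consensus constraints in \eqref{opt: main} be enforced at a rate that is independent of the network size, and if so, what is the best rate and which oracle does it require?}

We show that on graphs of bounded degree the best rate is \(\Theta(1/\sqrt{k})\), and that one linear minimization per iteration attains it. Our contributions are as follows.
\begin{enumerate}
\item We give a method with disagreement \(O(\sqrt{(\log\Delta)/k})\) on every edge and objective excess \(O(1/\sqrt{k})\), on every graph of maximum degree \(\Delta\) (Theorem~\ref{thm: main}). It needs neither smoothness nor a constraint qualification.
\item Its main component is an RLC circuit that tunes its own weights. Alone, this circuit brings \emph{all pairs} of nodes within \(O(1/\sqrt{k}+\mathrm{diam}(\mathcal{G})\log(Nk)/k)\), without a spanning tree or spectral information (Theorem~\ref{thm: RLC}).
\item We prove that every distributed algorithm has disagreement \(\Omega(1/\sqrt{k})\) on some instance of degree three, whatever its oracle and message size (Theorem~\ref{thm: lower}). A nearly matching bound holds for larger degrees, and already for scalar linear objectives on a common interval (Theorem~\ref{thm: degree}). So the \(O(1/k)\) rate of \cite{wai} has no network-independent version.
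\end{enumerate}

We use several known ideas. Replacing a set by halfspaces is Blackwell's approachability argument \cite{blackwell}; see \cite{garber,asgari} for related uses of linear minimization. With frozen weights, our RLC iteration is a standard primal-dual method \cite{chambolle,yuRLC}. Its weight doubling is a form of multiplicative weights \cite{arora}, and tying the primal metric to the dual weights follows the spirit of area convexity \cite{sherman}. Our second circuit combines Haugazeau's outer approximation \cite{haugazeau} with cutting-plane consensus \cite{burger}. The lower bounds draw on Enflo's cube argument \cite{enflo}, lamplighter graphs \cite{peres} and the cluster trees of \cite{kuhn,coupette}. The worst-edge criterion is the analogue of local skew in clock synchronization \cite{fan}.

Section~\ref{sec: preliminaries} fixes notation. Sections~\ref{sec: method} and~\ref{sec: convergence} give the algorithm and its convergence, and Section~\ref{sec: lower} gives the lower bounds. Section~\ref{sec: extension} treats composite constraints, Section~\ref{sec: examples} gives examples and Section~\ref{sec: conclusion} concludes.

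\section{Preliminaries}\label{sec: preliminaries}
We write \(\norm{\cdot}\) for the Euclidean norm and \(\log\) for the base two logarithm. The letters \(c\) and \(C\), without subscript, denote positive absolute constants.

\subsection{Graph theory}
Graphs are finite, undirected and connected. Let \(\mathcal{N}(i)\) be the set of neighbors of node \(i\), let \(d(i,j)\) be the graph distance, and let \(\Delta\geq2\) be a known bound on the degrees.

We call an algorithm \emph{\(k\)-local} if each node \(i\) outputs a point \(x_i\in X_i\) that is determined by
\begin{itemize}
\item the identifiers, degrees, mutual adjacencies and complete data \((f_j,X_j)\) of the nodes \(j\) with \(d(i,j)\leq k\), and
\item public parameters such as \(N\) and \(\Delta\), and a shared random string.
\end{itemize}
Any method with \(k\) rounds of communication is \(k\)-local, regardless of its local computation and message size.

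\subsection{Convex analysis}
For a closed convex set \(S\), let \(P_S\) be the projection onto \(S\) and \(\dist(p,S)=\norm{p-P_S(p)}\). If \(p^+=P_S(p-u/\alpha)\) with \(\alpha>0\), then for all \(x\in S\),
\begin{equation}
\begin{aligned}
\langle u,p^+-x\rangle\leq\tfrac{\alpha}{2}\big(&\norm{p-x}^2-\norm{p^+-x}^2\\
&-\norm{p^+-p}^2\big).
\end{aligned}\label{eqn: three point}
\end{equation}
The point \(p\) of least norm in \(S\) satisfies
\begin{equation}
\langle p,x-p\rangle\geq0,\enskip\forall x\in S.\label{eqn: min norm}
\end{equation}

\section{Algorithm}\label{sec: method}
Suppose that all sets \(X_i\) lie in a known ball \(B\) of diameter \(D\) centered at the origin. Our method runs two circuits, for \(T\) iterations each, and then blends their outputs. In both circuits, node \(i\) has a potential \(p_i^t\in B\), which starts at \(p_i^0=0\) and is sent to its neighbors once per iteration.

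\subsection{Linear minimization step}
We do not require the potential to lie in \(X_i\). We only confine it to a halfspace that contains \(X_i\). With \(s_i^0=0\), let
\begin{equation}
\begin{aligned}
y_i^t&=\lm_i(s_i^t),\\
H_i^t&=\{p\,|\,\langle s_i^t,y_i^t-p\rangle\leq0\},\\
s_i^{t+1}&=s_i^t+y_i^t-p_i^{t+1},
\end{aligned}\tag{LM}\label{alg: LM}
\end{equation}
where the circuit chooses \(p_i^{t+1}\in B\cap H_i^t\). Define
\[
\textstyle \bar y_i=\frac1T\sum_{t=0}^{T-1}y_i^t,\qquad \bar p_i=\frac1T\sum_{t=1}^{T}p_i^t.
\]
The output \(\bar y_i\in X_i\) is the conditional gradient iterate with step sizes \(1/(t+1)\). It stays within \(D/\sqrt{T}\) of \(\bar p_i\) however the potentials are chosen.

\subsection{RLC circuit}
We ground each node through a capacitor and a nonlinear resistor, and place a resistor and an inductor in parallel on each edge; see Table~\ref{tab: RLC}. The inductor flux \(q_{ij}=-q_{ji}\) integrates the disagreement on its edge.

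\begin{table}[ht]
\caption{Elements of the RLC circuit}\label{tab: RLC}
\centering
\begin{tabular}{|c|c|c|}
\hline
element & voltage & current\\
\hline\hline
capacitor & \(p_i\) & \(c_i\,\dot p_i\)\\
nonlinear resistor & \(p_i\) & \(\gamma g_i,\ g_i\in\partial f_i(p_i)\)\\
linear resistor & \(p_i-p_j\) & \(w_{ij}(p_i-p_j)\)\\
inductor & \(\dot q_{ij}=p_i-p_j\) & \(w_{ij}q_{ij}\)\\
\hline
\end{tabular}
\end{table}

In \cite{yuRC}, all conductances grow on a common schedule. Here each edge decides for itself: when its flux reaches \(3D\), it discharges its inductor and doubles its weight. The adjacent capacitors must then grow to keep the iteration stable, and the discharged energy pays for this growth.

Start from \(q_{ij}^0=0\) and \(w_{ij}^0=1/\Delta\). With \(g_i^t\in\partial f_i(p_i^t)\), iterate
\begin{equation}
\begin{aligned}
c_i^t&=\textstyle1+2\sum_{j\in\mathcal{N}(i)}w_{ij}^t,\\
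u_i^t&=\textstyle\gamma g_i^t+\sum_{j\in\mathcal{N}(i)}w_{ij}^t(q_{ij}^t+p_i^t-p_j^t),\\
p_i^{t+1}&=P_{B\cap H_i^t}(p_i^t-u_i^t/c_i^t).
\end{aligned}\tag{RLC}\label{alg: RLC}
\end{equation}
After the exchange, both ends of edge \(\{ij\}\) compute \(\tilde q_{ij}=q_{ij}^t+p_i^{t+1}-p_j^{t+1}\) and set
\begin{equation}
(q_{ij}^{t+1},w_{ij}^{t+1})=
\begin{cases}
(\tilde q_{ij},w_{ij}^t), & \norm{\tilde q_{ij}}<3D,\\
(0,2w_{ij}^t), & \text{otherwise}.
\end{cases}\label{eqn: doubling}
\end{equation}
Let \(n_{ij}\) be the number of doublings on \(\{ij\}\) in \(T\) iterations.

\subsection{Diode circuit}
The RLC circuit leaves exponentially few edges with a large disagreement, but a large enough network may still contain some. Near such edges we use a second circuit that ignores the objective:
\begin{equation}
\begin{aligned}
p_i^{t+1}=\argmin_{p\in H_i^t}\big\{\norm{p}\ \big|\ &\langle p_j^t,p-p_j^t\rangle\geq0,\\[-1ex]
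&\forall j\in\mathcal{N}(i)\big\}.
\end{aligned}\tag{D}\label{alg: D}
\end{equation}
Each neighbor acts like a diode. It can push \(p_i\) away from the origin but cannot pull it back.

\subsection{Complete method}
Given \(k=2T\) iterations, let
\begin{equation}
\ell=\big\lceil\sqrt{T/\log\Delta}\,\big\rceil,\quad L=\lceil\ell\log\Delta+\log(8T)\rceil.\label{eqn: parameters}
\end{equation}
\begin{enumerate}
\item Run \eqref{alg: LM} with \eqref{alg: RLC} and \eqref{eqn: doubling} for \(T\) iterations, and call the outputs \(a_i\). Call an edge \emph{hot} if \(n_{ij}\geq L\).
\item Restart, run \eqref{alg: LM} with \eqref{alg: D} for \(T\) iterations, and call the outputs \(b_i\). Let \(r_i\) be the distance from \(i\) to the nearest endpoint of a hot edge (infinite if there is none). Since \(\ell\leq T\), flooding one extra bit with these messages tells node \(i\) the value of \(\min\{r_i,\ell\}\).
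\item With \(\chi_i=\max\{0,1-r_i/\ell\}\), output
\begin{equation}
x_i=(1-\chi_i)a_i+\chi_ib_i\in X_i.\label{eqn: output}
\end{equation}
\end{enumerate}

\begin{remark}
Each iteration uses one linear minimization, one exchange and at most one subgradient. The method never projects onto \(X_i\). The projection in \eqref{alg: RLC} reduces to a planar problem, and \eqref{alg: D} is a least norm problem with at most \(\Delta+1\) linear constraints.
\end{remark}

\section{Convergence}\label{sec: convergence}
We make one assumption. All proofs are in the Appendix.

\begin{assumption}\label{asp: basic}
Each \(X_i\subseteq B\) is closed and convex, and \(\bigcap_iX_i\neq\emptyset\). Each \(f_i:\R^n\to\R\) is convex, and its subgradients on \(B\) have norm at most \(G\).
\end{assumption}

Let \(x^\star\) minimize \(\sum_if_i\) over \(\bigcap_iX_i\). We measure an output \(x=(x_1,\ldots,x_N)\) by
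\begin{align*}
\dis(x)&=\textstyle\max_{\{ij\}\in\mathcal{E}}\norm{x_i-x_j},\\
\gap(x)&=\textstyle\frac1N\sum_{i}\big(f_i(x_i)-f_i(x^\star)\big).
\end{align*}

\begin{theorem}\label{thm: main}
Suppose Assumption~\ref{asp: basic} holds, and let \(\gamma=D/(G\sqrt{T})\). After \(k=2T\) iterations, the output \eqref{eqn: output} satisfies
\[
\dis(x)\leq40D\sqrt{\frac{\log\Delta}{k}},\qquad \gap(x)\leq\frac{8GD}{\sqrt{k}}.
\]
\end{theorem}

\begin{remark}
Distant parts of a large network cannot agree within \(k\) rounds, so \(\gap(x)\) may be negative. If the consensus constraints have optimal multipliers \(u^\star_{ij}\) for the objective \(\sum_if_i\), as assumed in \cite{yuRC}, then the saddle point inequality gives the other side, \(\gap(x)\geq-\dis(x)\sum_{\{ij\}}\norm{u^\star_{ij}}/N\).
\end{remark}

Once there is time for information to cross the network, the first circuit alone gives global agreement.

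\begin{theorem}\label{thm: RLC}
Under the assumptions of Theorem~\ref{thm: main}, we have \(\gap(a)\leq4GD/\sqrt{T}\) and, for all \(i,j\in\mathcal{V}\),
\[
\norm{a_i-a_j}\leq\frac{2D}{\sqrt{T}}+\frac{4D\,d(i,j)\log(8\Delta N\sqrt{T})}{T}.
\]
\end{theorem}

Let \(\epsilon\) be this bound with \(d(i,j)\) replaced by \(\mathrm{diam}(\mathcal{G})\). Then each single point \(a_i\) is within \(\epsilon\) of every set \(X_j\), and the global objective at \(a_i\) exceeds the optimum by at most \(4GD/\sqrt{T}+G\epsilon\).

\section{Lower Bounds}\label{sec: lower}
We now show that stronger oracles and longer messages cannot improve the rate of Theorem~\ref{thm: main}. All instances in this section satisfy Assumption~\ref{asp: basic}, and expectations are over the randomness of the algorithm. The first obstacle comes from the private constraints alone.

\begin{theorem}\label{thm: lower}
Let \(k\geq1\) and \(N\geq Ck^2\). There is a graph of maximum degree three with at most \(N\) nodes on which every \(k\)-local algorithm has
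\[
\E\,\dis(x)\geq cD\min\Big\{\frac{1}{\sqrt{k}},\frac{\sqrt{\log N}}{k}\Big\}
\]
for some instance with \(f_i\equiv0\) and \(n\leq8k\). Conversely, when \(f_i\equiv0\), a \(k\)-local algorithm attains this bound up to a constant factor on all graphs with at most \(N\) nodes.
\end{theorem}

Theorems~\ref{thm: main} and~\ref{thm: lower} together answer our question.

\begin{corollary}
Fix \(\Delta\geq3\). The smallest worst-case value of
\(\max\{\E\,\dis(x)/D,\ \E\,\gap(x)/(GD)\}\)
that a \(k\)-local algorithm can attain on graphs of maximum degree at most \(\Delta\) is \(\Theta(1/\sqrt{k})\).
\end{corollary}

The second obstacle comes from the private objectives alone. It applies to the setting of \cite{wai}, and it shows that the degree must enter Theorem~\ref{thm: main}.

\begin{theorem}\label{thm: degree}
Let \(3\leq\Delta\leq2^k\). For every \(k\)-local algorithm there is an instance with degrees at most \(\Delta\), \(n=1\), \(X_i=[-D/2,D/2]\) and linear \(f_i\), on which
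\[
\E\,\gap(x)\geq\frac{GD}{8}\quad\text{or}\quad
\E\,\dis(x)\geq\frac{D}{600}\sqrt{\frac{\log\Delta}{k\log(2k)}}.
\]
\end{theorem}

\section{Composite Local Constraints}\label{sec: extension}
As in \cite{yuRC}, a node may have a second closed convex set \(Y_i\) on which projection is cheap, and its linear minimization may be inexact. Only the sets \(H_i^t\) need to change.

Suppose that \(y_i^t\in X_i\) minimizes \(\langle s_i^t,\cdot\rangle\) over \(X_i\) up to an error \(\kappa D^2\), where \(\kappa\geq0\). Let \(\bar p_i^t\) be the average of \(p_i^1,\ldots,p_i^t\), with \(\bar p_i^0=0\), and let \(z_i^t=P_{Y_i}(\bar p_i^t)\). In both circuits, use
\begin{equation}
\begin{aligned}
H_i^t=\{p\,|\,&\langle s_i^t,y_i^t-p\rangle\leq\kappa D^2,\\
&\langle\bar p_i^t-z_i^t,p-z_i^t\rangle\leq0\}.
\end{aligned}\label{eqn: composite}
\end{equation}

\begin{corollary}\label{cor: composite}
Suppose Assumption~\ref{asp: basic} holds and \(x^\star\) minimizes \(\sum_if_i\) over \(\bigcap_i(X_i\cap Y_i)\neq\emptyset\). Let \(\nu=\sqrt{1+2\kappa}\). With \eqref{eqn: composite}, the bounds of Theorems~\ref{thm: main} and~\ref{thm: RLC} hold after multiplication by \(\nu\). In addition,
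\[
\dist(x_i,Y_i)\leq5\nu D/\sqrt{k},\enskip\forall i\in\mathcal{V}.
\]
\end{corollary}

\section{Examples}\label{sec: examples}
We give two consequences of the theorems; we report no numerical experiments.

In the matrix completion problem of \cite{yuRC}, \(X_i\) consists of the symmetric matrices of nuclear norm at most \(\theta\), \(Y_i\) is a box, and \(f_i\) is the squared error on the entries observed by node \(i\). Each iteration calls for one approximate extreme eigenvector and one entrywise clipping. We may take \(D=2\theta\). By Corollary~\ref{cor: composite} with \(\kappa=1\), any two neighboring estimates differ by \(O(\theta\sqrt{(\log\Delta)/k})\) in Frobenius norm, and each is within \(O(\theta/\sqrt{k})\) of its box. Neither the number of sensors nor their data enters these bounds.

Next, let \(\mathcal{G}\) consist of two cliques of size \(N/2\) joined by one edge. The nonzero eigenvalues of its Laplacian range from order \(1/N\) to order \(N\), so bounds based on this matrix are polynomial in \(N\). The diameter is three. By Theorem~\ref{thm: RLC}, all nodes are within \(O(D/\sqrt{T})\) of each other once \(T\geq\log^2N\). The circuit is never told where the bottleneck is.

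\section{Conclusion}\label{sec: conclusion}
On graphs of bounded degree, \(1/\sqrt{k}\) is the best rate that holds on every edge of every network, and a conditional gradient method attains it. The matching examples have exponentially many nodes, which is unavoidable. Two gaps remain. For growing degree, Theorems~\ref{thm: main} and~\ref{thm: degree} differ by a factor \(\sqrt{\log k}\). For a fixed network size, we have found the optimal rate of \(k\)-local algorithms only for feasibility problems.

\section*{APPENDIX}
We first prove three lemmas in the setting of Corollary~\ref{cor: composite}. Theorems~\ref{thm: main} and~\ref{thm: RLC} are the case \(Y_i=\R^n\), \(\kappa=0\), \(\nu=1\). We then prove the lower bounds.

\begin{lemma}\label{lem: LM}
We have \(x^\star\in H_i^t\) for all \(i\) and \(t\). If \(p_i^{t+1}\in B\cap H_i^t\) for \(0\leq t<T\), then
\[
\norm{\bar y_i-\bar p_i}\leq\nu D/\sqrt{T},\quad \dist(\bar p_i,Y_i)\leq2D/\sqrt{T}.
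\]
\end{lemma}

\begin{proof}
We drop the index \(i\). The first inequality in \eqref{eqn: composite} holds on \(X\) by the choice of \(y^t\), and the second holds on \(Y\) because \(z^t\) is a projection. Hence \(x^\star\in H^t\).

Since \(p^{t+1}\in H^t\) and \(y^t,p^{t+1}\in B\),
\[
\norm{s^{t+1}}^2\leq\norm{s^t}^2+2\kappa D^2+D^2.
\]
The first bound follows because \(s^T=T(\bar y-\bar p)\).

Next, \(\norm{z^t-x^\star}\leq\norm{\bar p^t-x^\star}\leq D\), so \(\norm{p^{t+1}-z^t}\leq2D\). Therefore
\begin{align*}
(t+1)^2\dist(\bar p^{t+1},Y)^2&\leq\norm{t(\bar p^t-z^t)+p^{t+1}-z^t}^2\\
&\leq t^2\dist(\bar p^t,Y)^2+4D^2.
\end{align*}
Summing over \(t\) gives the second bound.
\end{proof}

\begin{lemma}\label{lem: RLC}
After \(T\) iterations of \eqref{alg: RLC} with \(\gamma=D/(G\sqrt{T})\),
\begin{subequations}
\begin{align}
\gap(\bar p)&\leq3GD/\sqrt{T},\label{eqn: RLC gap}\\
\textstyle\sum_{\{ij\}\in\mathcal{E}}2^{n_{ij}}&\leq4\Delta N\sqrt{T},\label{eqn: RLC tail}\\
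\norm{\bar p_i-\bar p_j}&\leq4D(n_{ij}+1)/T,\enskip\forall\{ij\}\in\mathcal{E}.\label{eqn: RLC edge}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Define the energy
\[
V^t=\sum_{i}\frac{c_i^t}{2}\norm{p_i^t-x^\star}^2+\sum_{\{ij\}}w_{ij}^t\Big(\frac{\norm{q_{ij}^t}^2}{2}+D^2\Big).
\]
Since \(c_i^0\leq3\), \(\norm{x^\star}\leq D/2\) and \(\sum_{\{ij\}}w_{ij}^0\leq N/2\), we have \(V^0\leq ND^2\).

Fix \(t\). Let \(\tilde V\) be the energy evaluated at \(p^{t+1}\) and \(\tilde q\) with the old weights \(c^t,w^t\). Write \(\delta_i=p_i^{t+1}-p_i^t\) and \(v_{ij}^t=p_i^t-p_j^t\). On each edge,
\begin{align*}
&2\langle q_{ij}^t+v_{ij}^t,v_{ij}^{t+1}\rangle\\
&=\norm{\tilde q_{ij}}^2-\norm{q_{ij}^t}^2+\norm{v_{ij}^t}^2-\norm{\delta_i-\delta_j}^2\\
&\geq\norm{\tilde q_{ij}}^2-\norm{q_{ij}^t}^2-2\norm{\delta_i}^2-2\norm{\delta_j}^2.
\end{align*}
Edge currents are antisymmetric, so
\[
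\sum_i\langle u_i^t-\gamma g_i^t,p_i^{t+1}-x^\star\rangle=\sum_{\{ij\}}w_{ij}^t\langle q_{ij}^t+v_{ij}^t,v_{ij}^{t+1}\rangle.
\]
Apply \eqref{eqn: three point} at each node with \(x=x^\star\in B\cap H_i^t\), and sum. Using the last two displays and \(c_i^t/2=\frac12+\sum_jw_{ij}^t\), we get
\begin{equation}
\sum_i\Big(\gamma\langle g_i^t,p_i^{t+1}-x^\star\rangle+\tfrac12\norm{\delta_i}^2\Big)\leq V^t-\tilde V.\label{eqn: energy 1}
\end{equation}

Now consider a doubling on an edge of weight \(w\). It raises \(c_i/2\) by \(w\) at both ends, which adds at most \(2wD^2\) to the energy. It also adds \(wD^2\) through the last term of \(V\). It removes \(w\norm{\tilde q_{ij}}^2/2\geq\frac92wD^2\). Hence
\begin{equation}
V^{t+1}\leq\tilde V.\label{eqn: energy 2}
\end{equation}

By convexity and the bound on the subgradients,
\[
f_i(p_i^{t+1})-f_i(x^\star)\leq\langle g_i^t,p_i^{t+1}-x^\star\rangle+2G\norm{\delta_i}.
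\]
Also \(2\gamma G\norm{\delta_i}\leq2D^2/T+\frac12\norm{\delta_i}^2\). We combine these with \eqref{eqn: energy 1} and \eqref{eqn: energy 2}, and sum over \(t\), to obtain
\[
\textstyle\gamma N\sum_{t=1}^T\gap(p^t)+V^T\leq3ND^2.
\]
Since \(V^T\geq0\), Jensen's inequality gives \eqref{eqn: RLC gap}. Since \(\gap(p^t)\geq-GD\), we also get \(V^T\leq(3+\sqrt{T})ND^2\). This gives \eqref{eqn: RLC tail}, because \(V^T\geq D^2\sum_{\{ij\}}2^{n_{ij}}/\Delta\).

Finally, \(T(\bar p_i-\bar p_j)\) is the sum of \(q_{ij}^T\) and the \(n_{ij}\) vectors \(\tilde q_{ij}\) discarded in \eqref{eqn: doubling}. Each of them has norm at most \(4D\), which proves \eqref{eqn: RLC edge}.
\end{proof}

\begin{lemma}\label{lem: D}
Iteration \eqref{alg: D} is well defined, its potentials lie in \(B\), and \(\dis(b)\leq3\nu D/\sqrt{T}\), whatever the degrees.
\end{lemma}

\begin{proof}
We claim that \(\langle p_j^t,x^\star-p_j^t\rangle\geq0\) for all \(j\) and \(t\). This is clear for \(t=0\). If it holds at time \(t\), then \(x^\star\) is feasible in \eqref{alg: D}, and \eqref{eqn: min norm} gives it at time \(t+1\). In particular, \(\norm{p_i^t}\leq\norm{x^\star}\leq D/2\).

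For an edge \(\{ij\}\), the constraint in \eqref{alg: D} gives
\[
\norm{p_i^{t+1}-p_j^t}^2\leq\norm{p_i^{t+1}}^2-\norm{p_j^t}^2.
\]
Add the same inequality with \(i\) and \(j\) exchanged. The right side then telescopes, and
\[
\textstyle\sum_{t=0}^{T-1}\big(\norm{p_i^{t+1}-p_j^t}^2+\norm{p_j^{t+1}-p_i^t}^2\big)\leq D^2/2.
\]
By symmetry, assume that the first terms sum to at most \(D^2/4\). Then
\[
\textstyle T\norm{\bar p_i-\bar p_j}=\norm{\sum_{t=0}^{T-1}(p_i^{t+1}-p_j^t)-p_j^T}\leq D\sqrt{T}.
\]
Applying Lemma~\ref{lem: LM} at both ends finishes the proof.
\end{proof}

\emph{Proof of Theorem~\ref{thm: RLC}.} Lemma~\ref{lem: LM} and \eqref{eqn: RLC gap} give \(\gap(a)\leq4\nu GD/\sqrt{T}\). By \eqref{eqn: RLC tail}, every edge has \(n_{ij}+1\leq\log(8\Delta N\sqrt{T})\). Sum \eqref{eqn: RLC edge} along a shortest path, and apply Lemma~\ref{lem: LM} at its two ends only. \qed

\smallskip
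\emph{Proof of Theorem~\ref{thm: main} and Corollary~\ref{cor: composite}.} We start with the objective. By \eqref{eqn: RLC tail}, at most \(4\Delta N\sqrt{T}\,2^{-L}\) edges are hot. The number of nodes at distance less than \(\ell\) from an endpoint of a given edge is at most \(2\sum_{r<\ell}(\Delta-1)^r\leq2\Delta^{\ell-1}\). By \eqref{eqn: parameters}, the number of nodes with \(\chi_i>0\) is therefore at most
\[
8\Delta^\ell N\sqrt{T}\,2^{-L}\leq N/\sqrt{T}.
\]
At these nodes \(f_i(x_i)\leq f_i(a_i)+GD\), and elsewhere \(x_i=a_i\). Hence \(\gap(x)\leq5\nu GD/\sqrt{T}\leq8\nu GD/\sqrt{k}\).

For the disagreement, let \(\lambda=\log\Delta\geq1\). We may assume \(T\geq\lambda\), since \(\dis(x)\leq D\) always holds. Then \(\ell\leq2\sqrt{T/\lambda}\), and
\[
L\leq2\sqrt{T\lambda}+\log(16T)\leq6\sqrt{T\lambda}.
\]
On a hot edge, \(x_i-x_j=b_i-b_j\), and Lemma~\ref{lem: D} applies. On any other edge, \(n_{ij}+1\leq L\), so \eqref{eqn: RLC edge} and Lemma~\ref{lem: LM} give \(\norm{a_i-a_j}\leq26\nu D\sqrt{\lambda/T}\). Moreover,
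\begin{align*}
x_i-x_j={}&(1-\chi_i)(a_i-a_j)+\chi_i(b_i-b_j)\\
&+(\chi_i-\chi_j)(b_j-a_j),
\end{align*}
and \(|\chi_i-\chi_j|\leq1/\ell\leq\sqrt{\lambda/T}\). With Lemma~\ref{lem: D}, this yields
\[
\dis(x)\leq27\nu D\sqrt{\lambda/T}\leq40\nu D\sqrt{\lambda/k}.
\]

Finally, Lemma~\ref{lem: LM} places both \(a_i\) and \(b_i\) within \(3\nu D/\sqrt{T}\leq5\nu D/\sqrt{k}\) of \(Y_i\). By convexity, the same holds for \(x_i\). \qed

\smallskip
\emph{Proof of Theorem~\ref{thm: lower}.} By scaling, let \(B\) be the unit ball. We construct sets that have a common point in each neighborhood but admit no slowly varying selection. Fix an integer \(n\) with \(8\leq n\leq8k\).

\emph{The graph.} Take a cubic expander with between \(n\) and \(Cn\) edges \cite{hoory}, and insert a midpoint in each edge. Call the result \(\Gamma\), and mark \(n\) midpoints \(v_1,\ldots,v_n\). There is an absolute constant \(R\) such that, for every vector-valued function \(\phi\) on \(\Gamma\) and all nodes \(v,v'\),
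\begin{equation}
\textstyle\norm{\phi(v)-\phi(v')}^2\leq R\sum_{\{uu'\}\in\Gamma}\norm{\phi(u)-\phi(u')}^2.\label{eqn: resistance}
\end{equation}
Indeed, on the expander this holds with \(R=2/\lambda_2\), where \(\lambda_2\geq c\) is the spectral gap of its Laplacian. Inserting midpoints changes \(R\) by a constant factor.

Form the graph on the pairs \((z,v)\) with \(z\in\{\pm1\}^n\) and \(v\in\Gamma\). Join \((z,u)\) to \((z,u')\) whenever \(\{uu'\}\) is an edge of \(\Gamma\). Join \((z,v_m)\) to \((z^{(m)},v_m)\), where \(z^{(m)}\) is \(z\) with its \(m\)-th sign flipped. Finally, replace each edge by a path of length \(h=\lceil8k/n\rceil\leq16k/n\). The resulting graph \(\mathcal{G}\) is connected and has maximum degree three. It has at most \(C_1k2^n\) nodes, for an absolute constant \(C_1\). Fix its identifiers.

\emph{The instances.} For each edge \(e\) of \(\mathcal{G}\), define an instance \(I_e\). Each node \((z,v)\) within distance \(k\) of an endpoint of \(e\) has the set
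\[
X_{(z,v)}=\{x\in B\,|\,\langle x,z\rangle\geq\sqrt{n}/2\}.
\]
All other nodes, including the interior nodes of the paths, have the set \(B\). Let \((z',v')\) be an end of the path that contains \(e\). For each constrained node, \(z\) differs from \(z'\) in at most \(k/h+1\leq n/4\) signs. So \(z'/\sqrt{n}\) lies in all the sets, and \(I_e\) is feasible.

\emph{The bound.} Suppose that \(\E\,\dis(x)\leq\epsilon\) on every \(I_e\). A node \(i\) sees the same data in all instances \(I_e\) with \(i\in e\). Its expected output \(F(i)\) is therefore the same in all of them. Hence \(F\) changes by at most \(\epsilon\) along each edge, and by at most \(h\epsilon\) along each path. By convexity, \(F(z,v)\in X_{(z,v)}\).

Let \(\phi_m(v)=\E_z[z_mF(z,v)]\), with \(z\) uniform. The \(m\)-th coordinates of the vectors \(\phi_m(v)\) sum to \(\E_z\langle F(z,v),z\rangle\geq\sqrt{n}/2\). So for any \(v\),
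\[
\textstyle\sum_m\norm{\phi_m(v)}^2\geq1/4.
\]
Pairing \(z\) with \(z^{(m)}\) shows that \(\norm{\phi_m(v_m)}\leq h\epsilon/2\). For each edge \(\{uu'\}\) of \(\Gamma\), Bessel's inequality gives \(\sum_m\norm{\phi_m(u)-\phi_m(u')}^2\leq(h\epsilon)^2\). Apply \eqref{eqn: resistance} to each \(\phi_m\) and sum, to get
\[
\textstyle\sum_m\norm{\phi_m(v)-\phi_m(v_m)}^2\leq2CRn(h\epsilon)^2.
\]
By the triangle inequality, \(1/2\leq h\epsilon\sqrt{n}\,(1/2+\sqrt{2CR})\). Thus \(\epsilon\geq c\sqrt{n}/k\).

Now choose \(n=\min\{8k,\lfloor\log(N/(C_1k))\rfloor\}\). If \(N\geq(2^8C_1k)^2\), then \(n\geq8\) and \(n\geq\min\{8k,\frac12\log N\}\). This proves the lower bound.

\emph{The converse.} Lemma~\ref{lem: D} gives disagreement \(3D/\sqrt{k}\). For the other term, we adapt the Gaussian extension argument of \cite{johnson}. Let \(r=\lceil k/2\rceil\). By a fixed rule, each node \(j\) picks a point \(o_j\) common to all sets within distance \(r\) of \(j\). For a standard Gaussian vector \(\xi\), let
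\[
\psi_{i,s}(\xi)=\max_{d(i,j)\leq s}\langle\xi,o_j\rangle,\quad
x_i=\frac1r\sum_{s=0}^{r-1}\E[\xi\,\psi_{i,s}(\xi)].
\]
This rule is \(k\)-local. Gaussian integration by parts gives \(\E[\xi\psi_{i,s}]=\E\nabla\psi_{i,s}\). This is a convex combination of points \(o_j\in X_i\), so \(x_i\in X_i\).

For neighbors \(i,j\), we have \(\psi_{i,s}\leq\psi_{j,s+1}\) and \(\psi_{j,s}\leq\psi_{i,s+1}\). Hence
\[
\textstyle\big|\sum_{s=0}^{r-1}(\psi_{i,s}-\psi_{j,s})\big|\leq M:=\max_{l,l'\in\mathcal{V}}\langle\xi,o_l-o_{l'}\rangle.
\]
Testing against a unit vector and using the Cauchy--Schwarz inequality, \(\norm{x_i-x_j}\leq(\E M^2)^{1/2}/r\). This is at most \(CD\sqrt{\log N}/k\), since \(M\) is a maximum of at most \(N^2\) centered Gaussians of variance at most \(D^2\). \qed

\smallskip
The next lemma is the construction of Kuhn, Moscibroda and Wattenhofer \cite{kuhn}; see also \cite{coupette}. We include a proof of the form that we need.

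\begin{lemma}\label{lem: cluster}
Let \(m\geq2\) and \(\beta=10(m+1)\). There is a connected bipartite graph with degrees at most \(\beta^{m+1}\), and node sets \(U_0,U_1\) on opposite sides, such that:
\begin{enumerate}
\item \(U_0\) contains at least \(9/10\) of all nodes;
\item each node of \(U_0\) has a neighbor in \(U_1\);
\item the balls of radius \(m\) around the nodes of \(U_0\cup U_1\) are isomorphic rooted trees.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider an infinite rooted tree of clusters. The root \(U_0\) has children with labels \(1,\ldots,m+1\). A cluster with label \(j\leq m\) has one child with each of these labels except \(j+1\). A cluster with label \(m+1\) has no children. Let \(U_1\) be the child of \(U_0\) with label \(1\).

Each node in a cluster with label \(j\) is to have \(\beta^j\) neighbors in the parent cluster, and each node of the parent is to have \(\beta^{j-1}\) neighbors in it. So, unless its label is \(m+1\), a node has \(\beta^i\) neighbors of \emph{level} \(i\) for each \(0\leq i\leq m\). They lie in the parent if \(i\) is the label, and otherwise in the child with label \(i+1\).

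Let \(\tau_r\) be constant for \(r\leq0\). For \(r\geq1\), let \(\tau_r(U)\) be the multiset of values of \(\tau_{r-1}\) over the neighbors of a node in \(U\). Then \(\tau_r\) determines \(\tau_{r-1}\). In a graph of girth greater than \(2r+1\), it also determines the rooted ball of radius \(r\). We prove two claims by induction on \(r\).

(a) If \(U'\) is a child of \(U\), then \(\tau_r(U')\) is determined by the label of \(U'\) and \(\tau_{r-1}(U)\). Indeed, the neighbors of \(U'\) lie in \(U\) or in children of \(U'\). For each child, \(\tau_{r-1}\) is determined by its label and \(\tau_{r-2}(U')\). The latter is determined by the label of \(U'\) and \(\tau_{r-3}(U)\).

(b) Let \(\mathcal{A}_r\) consist of the clusters whose \(t\)-th ancestor has label at most \(m+1-r+t\), for every \(t\geq0\) such that this ancestor is not the root. Then \(\tau_r\) is constant on \(\mathcal{A}_r\). Indeed, let \(U\in\mathcal{A}_r\) with \(r\geq1\), so that its label is not \(m+1\). Its neighbors of level \(i\leq m+1-r\) lie in clusters of \(\mathcal{A}_{r-1}\). Its neighbors of any higher level \(i\) lie in a child. By (a), their value of \(\tau_{r-1}\) depends only on \(i\) and \(\tau_{r-2}(U)\), and \(\tau_{r-2}\) is constant on \(\mathcal{A}_r\subseteq\mathcal{A}_{r-1}\).

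Both \(U_0\) and \(U_1\) lie in \(\mathcal{A}_m\), so \(\tau_m(U_0)=\tau_m(U_1)\). Deleting all clusters of depth greater than \(m+1\) does not change these values. Let \(|U_0|\) be a large power of \(\beta\), make each child \(\beta\) times smaller than its parent, and realize the degrees by disjoint complete bipartite graphs.

Every finite graph has finite covers of arbitrarily large girth, because free groups are residually finite. Pass to a connected component of a cover of girth greater than \(2m+1\). By double counting, the ratios of cluster sizes are unchanged. The number of nodes outside \(U_0\) is thus at most \(|U_0|\sum_{t\geq1}((m+1)/\beta)^t=|U_0|/9\). The parity of the depth gives the bipartition.
\end{proof}

\emph{Proof of Theorem~\ref{thm: degree}.} By scaling, let \(D=2\) and \(G=1\). Put \(\lambda=\log\Delta\) and \(\Lambda=\log(2k)\), so that \(1\leq\lambda\leq k\) and \(2\leq\Lambda\leq k\). Let
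\[
m=1+\big\lceil\sqrt{k\lambda/\Lambda}\,\big\rceil,\quad h=\big\lceil32\sqrt{k\Lambda/\lambda}\,\big\rceil.
\]
Then \(m+1\leq4\sqrt{k\lambda/\Lambda}\), and \(\log\beta\leq\log(40k)\leq4\Lambda\). Since \(\log(\Delta-1)\geq\lambda/2\), we obtain
\begin{equation}
(\Delta-1)^h\geq\beta^{m+1},\qquad2h(m-1)\geq k.\label{eqn: gadget}
\end{equation}

Replace each node of the graph in Lemma~\ref{lem: cluster} by a copy of one gadget. The gadget is a complete \((\Delta-1)\)-ary tree of depth \(h\), with a path of length \(h\) attached to each leaf. Call the far ends of these paths \emph{tips}. Independently at each original node, assign its edges to distinct tips uniformly at random, which \eqref{eqn: gadget} permits. For each original edge, join its two tips. The new graph has degrees at most \(\Delta\). Assign the identifiers by a uniformly random permutation.

For \(s\in\{\pm1\}\), define the instance \(I_s\) as follows. All nodes in gadgets on the side of \(U_0\) have \(f_i(x)=-sx\), and all other nodes have \(f_i(x)=sx\).

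Two tips of one gadget are more than \(2h\) apart. By \eqref{eqn: gadget}, the nodes of a gadget therefore see only gadgets at original distance at most \(m-1\). By Lemma~\ref{lem: cluster}, what a \(U_0\)-gadget sees in \(I_s\) has the same distribution as what a \(U_1\)-gadget sees in \(I_{-s}\). Let \(\mu_s\) be the common expectation of the average output over such a gadget. This expectation includes the random tips and identifiers.

Let \(\rho\geq9/10\) be the fraction of nodes in \(U_0\)-gadgets. The optimal value of \(I_s\) is at most \(1-2\rho\). The expected objective of the output is at least \(-\rho s\mu_s-(1-\rho)\). If \(s\mu_s\leq1/2\) for some \(s\), then in \(I_s\),
\[
\E\,\gap(x)\geq\tfrac52\rho-2\geq\tfrac14=GD/8.
\]
Otherwise \(\mu_1-\mu_{-1}>1\). In \(I_1\), take a \(U_0\)-gadget and an adjacent \(U_1\)-gadget. Their average outputs differ by more than \(1\) in expectation, and any two of their nodes are within distance \(8h+1\leq9h\). Hence
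\[
\E\,\dis(x)\geq\frac{1}{9h}\geq\frac{D}{600}\sqrt{\frac{\lambda}{k\Lambda}},
\]
where we used \(h\leq33\sqrt{k\Lambda/\lambda}\). In either case, some fixed choice of tips and identifiers satisfies the same inequality. \qed

\end{document}
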